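\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Gibbs Before, Gibbs After:\\
A Short Proof that Semantic Calibration is Local Loss Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models trained only to predict tokens often have calibrated confidence
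in the meaning of their answers. The explanation proposed by
\citet{nakkiran2025} rests on a theorem: a model is $B$-confidence-calibrated
exactly when no bounded, confidence-dependent reweighting of its top semantic
class lowers its cross-entropy. Their proof passes through weighted calibration
and the first-order conditions of a dual loss. We give a direct proof in a few
lines. Its only tool is Gibbs' inequality, applied once to the model and once to
its perturbation, and it needs no weighted calibration, duality or
differentiation. The same calculation has three further consequences:
(1) a robust form of the theorem, with constants independent of the number of
classes and strings, (2) the extension to other proper losses and other notions
of calibration, and (3) the token-by-token formula for the perturbed model.
\end{abstract}

\section{Introduction}

When a large language model (LLM) answers the same question many times, its
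answers vary in both wording and meaning. Grouping them by meaning gives a
natural measure of uncertainty \citep{farquhar2024}, and the probability of the
most likely group can be read as the model's confidence. This confidence is
\emph{calibrated} if, for example, the most likely meaning is correct on half of
the questions where it has probability one half. Pretraining never asks for this
property, yet \citet{nakkiran2025} find that base models often have it. Why
should a loss on strings say anything about confidence in meanings?

The rigorous core of their answer is an equivalence (their
Thm.~7).\footnote{Numbered references to \citet{nakkiran2025} follow the arXiv
version of November 2025.} A model is calibrated in this sense if and only if
its loss cannot be lowered by reweighting the answers in its top semantic class,
by a bounded factor that depends only on its confidence. This extends to LLMs a
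connection between calibration and post-processing developed by
\citet{blasiok2023}.

The only proof of the equivalence that we know is the original one, which has
two stages. The first rewrites confidence calibration as \emph{weighted
calibration} \citep{gopalan2024}, an orthogonality condition on vectors indexed
by all strings. The second passes to a dual loss on logits. It differentiates
that loss to get one implication and uses convexity to get the other. A robust
version then takes a separate argument based on smoothness.

In this work we replace both stages by one observation, shown in
Fig.~\ref{fig:line}. The loss saved by a reweighting is an affine function of
how often the top class is correct, and Gibbs' inequality gives the sign of this
function at two points: the old confidence and the new one.

\paragraph{Summary of Contributions.}
We prove the equivalence for every model, collapsing function and distribution
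(Thm.~\ref{thm:main}). Both implications are read off from the bound
\begin{equation}\label{eq:informal}
t\cdot(\text{accuracy}-\text{new confidence})
\;\le\;\text{loss saved}\;\le\;
t\cdot(\text{accuracy}-\text{old confidence}),
\end{equation}
where $e^t$ is the reweighting factor. The complete proof is in
App.~\ref{app:main} and relies on no outside result. We then show that nothing
is lost by taking this route. The same bound gives a robust equivalence
(Cor.~\ref{cor:robust}), and it holds for other proper losses and weights
(Thm.~\ref{thm:general}). The inequalities we use are classical; our
contribution is the short derivation of the theorem from them.
App.~\ref{app:related} credits the earlier ideas.

\paragraph{Organization.}
Sec.~\ref{sec:setup} fixes the definitions. Sec.~\ref{sec:results} explains the
argument and states the results, whose proofs are collected in
App.~\ref{app:theory}.

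\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.05]
\draw[->] (-0.3,0) -- (8.4,0) node[right] {$b$};
\draw[thick,blue] (0,-0.61) -- (8,1.82) node[right] {$h(b)$};
\draw[dashed] (1,0) -- (1,-0.306);
\draw[dashed] (3,0) -- (3,0.302);
\draw[dashed] (7,0) -- (7,1.518);
\fill (1,-0.306) circle (2pt) node[below=3pt] {\small old model};
\fill (3,0.302) circle (2pt) node[above=4pt] {\small new model};
\fill (7,1.518) circle (2pt) node[above=3pt] {\small data};
\node[above] at (1,0) {\small $c=0.5$};
\node[below] at (3,0) {\small $\tilde c=0.6$};
\node[below] at (7,0) {\small $a=0.8$};
\end{tikzpicture}
\caption{{\bf Both directions on one line.} A perturbation moves the mass of the
top class from $c$ to $\tilde c$. If answers land in that class with probability
$b$, it saves loss $h(b)$, where $h$ is affine. Gibbs' inequality gives
$h(c)\le0\le h(\tilde c)$. So the perturbation cannot help when the accuracy $a$
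equals $c$, and must help when $a$ lies beyond $\tilde c$.}
\label{fig:line}
\end{figure}

\section{Semantic Calibration and Local Loss Optimality}
\label{sec:setup}

We use the framework of \citet{nakkiran2025}. Informally, a collapsing function
sorts answers by meaning, and we compare two properties of the model's top class:
whether its probability is accurate, and whether changing that probability can
lower the loss.

\subsection{Notation and Setup}

\textbf{Model and data.}
Fix a finite vocabulary $\cV$, an answer length $N$, and a distribution $\cD$ on
pairs $(x,y)\in\cV^*\times\cV^N$. A model assigns to each prompt $x$ a
distribution $p_x\in\Delta(\cV^N)$ over answers. Expectations are over
$(x,y)\sim\cD$ unless marked otherwise.

\medskip\noindent\textbf{Top class.}
A collapsing function $B$ is any rule giving each answer $z$ to a prompt $x$ a
class $B_x(z)\in[K]$. Let $\pi_x\in\Delta_K$ be the law of $B_x(z)$ for
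$z\sim p_x$. Let $k^\star$ be its most likely class, with ties broken by a fixed
rule. We write
\[
S_x:=\{z: B_x(z)=k^\star\},\qquad c_x:=p_x(S_x)
\]
for the answers in the top class and the model's \emph{confidence}.

\subsection{Confidence Calibration}

There are countably many prompts, so $c_x$ takes countably many values. We call
a value $c$ a \emph{level} if $\Pr[c_x=c]>0$. The \emph{accuracy} at level $c$ is
\[
a(c):=\Pr[\,y\in S_x\mid c_x=c\,].
\]

\begin{definition}[$B$-confidence-calibration]
The model is \emph{perfectly $B$-confidence-calibrated} on $\cD$ if $a(c)=c$ at
every level $c$.
\end{definition}

\subsection{Local Loss Optimality}

The loss is the cross-entropy $\ell(z,p_x)=-\log p_x(z)$. A perturbation $w$
assigns a vector $w_x=w(x,p_x)\in\R^{\cV^N}$ to each prompt, and acts by
exponential tilting:
\[
(p_x\star w_x)(z):=\frac{p_x(z)\,e^{w_x[z]}}{Z_x},
\qquad Z_x:=\sum_{z'}p_x(z')\,e^{w_x[z']}.
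\]
The \emph{loss saved} on an answer $z$ is
$\ell(z,p_x)-\ell(z,p_x\star w_x)=w_x[z]-\log Z_x$. The \emph{gain} of $w$ is its
mean over the data,
\[
\Gamma(w):=\E\big[\,w_x[y]-\log Z_x\,\big].
\]

\begin{definition}[Local loss optimality]\label{def:opt}
The model is \emph{$\cW$-locally-loss-optimal} on $\cD$ if $\Gamma(w)\le0$ for
every $w\in\cW$.\footnote{When the model's expected loss is finite, this is the
original definition with both losses moved to one side.
Remark~\ref{rem:infinite} discusses infinite loss.}
\end{definition}

\begin{definition}[Semantic perturbations]
The class $\cW_B$ consists of the perturbations
\[
w_\tau(x,p_x)[z]:=\tau(c_x)\cdot\ind\{z\in S_x\},
\qquad \tau:[0,1]\to[-1,1]\ \text{arbitrary}.
\]
\end{definition}

\section{The Two-Sided Bound}
\label{sec:results}

\subsection{Proof Idea: Overview}

Suppose that a model is 80\% accurate on the questions where it is 50\%
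confident, and that we reweight its top class up to 60\%. This saves a fixed
amount of loss on every answer inside the class, and costs a fixed amount on
every answer outside it. The net effect therefore depends only on how often
answers land inside. We compare three sources of answers.

\medskip\noindent\textbf{The old model (50\%).}
No model predicts samples from a distribution better than that distribution
does. This is Gibbs' inequality. So on answers drawn from the old model, the
change does not help.

\medskip\noindent\textbf{The new model (60\%).}
For the same reason, on answers drawn from the new model, the change does not
hurt.

\medskip\noindent\textbf{The data (80\%).}
True answers land in the top class even more often than the new model's do, so
on the data the change strictly helps. Had the model been calibrated, true
answers would have landed there exactly as often as the old model's, and no such
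change could have helped.

\subsection{$B$-calibration is local loss optimality}

The comparison above is \eqref{eq:informal}, and it yields the main theorem.

\begin{theorem}[{\citealp[Thm.~7]{nakkiran2025}}]\label{thm:main}
Let the model, the collapsing function $B$ and the distribution $\cD$ be
arbitrary. Then the model is perfectly $B$-confidence-calibrated on $\cD$ if and
only if it is $\cW_B$-locally-loss-optimal on $\cD$.
\end{theorem}

The bound also measures how much loss a miscalibrated model can save. Write
$\delta(c):=a(c)-c$ for the vertical distance to the diagonal in the reliability
diagram, and $\ECE:=\E|\delta(c_x)|$ for the expected calibration error.

\begin{corollary}[Robust equivalence]\label{cor:robust}
In the setting of Thm.~\ref{thm:main},
\[
\tfrac34\,\ECE^2\;\le\;\tfrac34\,\E[\delta(c_x)^2]
\;\le\;\sup_{w\in\cW_B}\Gamma(w)\;\le\;\ECE .
\]
The choice $\tau=\delta$ already has gain at least $\frac34\E[\delta(c_x)^2]$.
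\end{corollary}

\subsection{Which Other Losses and Weights are Covered?}
\label{sec:general}

Gibbs' inequality says that cross-entropy is a proper loss, and the argument
carries over to other proper losses. This subsection is not needed for
Thm.~\ref{thm:main}. It recovers the generalizations in
\citet[Thm.~25 and App.~E.8]{nakkiran2025}, so we adopt their parametrization.

\begin{definition}[Proper loss with a link]\label{def:link}
Let $f:\R^{\cV^N}\to\Delta(\cV^N)$ be continuous and let $\psi:\R^{\cV^N}\to\R$.
The loss $\ell(z,u):=\psi(u)-u[z]$ is \emph{proper with link $f$} if
\[
\E_{z\sim f(u)}\ell(z,u)\le\E_{z\sim f(u)}\ell(z,u')
\qquad\text{for all }u,u'.
\]
A model is given by vectors $u_x$ with $p_x=f(u_x)$. The gain of a perturbation
is $\Gamma(w):=\E[\ell(y,u_x)-\ell(y,u_x+w_x)]$.
\end{definition}

\citet{nakkiran2025} take $\psi$ convex and differentiable and $f=\nabla\psi$.
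Then propriety is the tangent inequality for $\psi$, and $f$ is continuous
because a differentiable convex function is continuously differentiable
\citep[Cor.~25.5.1]{rockafellar1970}. Cross-entropy is the case where $\psi$ is
log-sum-exp and $f$ is softmax.

\begin{definition}[Weighted calibration, \citealp{gopalan2024}]
Let $\cW$ be a family of perturbations, each with $\E\|w_x\|_\infty<\infty$. The
model is \emph{$\cW$-weighted-calibrated} if
$R(w):=\E[w_x[y]-\langle p_x,w_x\rangle]$ vanishes for every $w\in\cW$.
\end{definition}

\begin{theorem}[Proper losses and general weights]\label{thm:general}
Fix a proper loss with link $f$, and a family $\cW$ as above.
\begin{enumerate}
\item The model is $\cW$-weighted-calibrated if and only if
$\Gamma(\beta w)\le0$ for all $w\in\cW$ and $\beta\in[-1,1]$. If $\cW$ is closed
under these scalings, the latter condition is $\cW$-local loss optimality.
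\item Suppose that $\|w_x\|\le1$ for all $w$ and $x$, and that
$\|f(u)-f(u')\|_*\le\lambda\|u-u'\|$, for some norm, its dual norm, and some
$\lambda>0$. Put $\CE:=\sup_{w}|R(w)|$ and
$\Gap:=\sup_{w,\,|\beta|\le1/\lambda}\Gamma(\beta w)$. If $\CE\le1$, then
\[
\tfrac12\,\CE^2\le\lambda\cdot\Gap\le\CE .
\]
\end{enumerate}
\end{theorem}

Remark~\ref{rem:scaling} explains the scaling condition and the condition
$\CE\le1$. Part 1 applies in particular to \emph{full $B$-calibration}, which
asks that $\E[e_{B_x(y)}\mid\pi_x]=\pi_x$, where $e_k$ is the $k$th basis vector.
The matching class $\cW_B^{\rm(full)}$ consists of the perturbations
$w_x[z]=\tau(\pi_x)[B_x(z)]$ with $\tau:\Delta_K\to[-1,1]^K$.

\begin{corollary}\label{cor:full}
For every loss as in Def.~\ref{def:link}, $B$-confidence-calibration is
equivalent to $\cW_B$-local loss optimality, and full $B$-calibration is
equivalent to $\cW_B^{\rm(full)}$-local loss optimality.
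\end{corollary}

\subsection{How is the Perturbation Applied Token by Token?}

We return to cross-entropy. For completeness, we record that the other theorem
in the body of \citet{nakkiran2025} follows from the first formula in our proof.
For a prefix $z_{\le i}$ of positive probability, let $g_i$ be the probability
that the model, continuing from that prefix, ends in $S_x$. Thus $g_0=c_x$.

\begin{theorem}[{\citealp[Thm.~10]{nakkiran2025}}]\label{thm:ar}
Let $\tilde p_x$ be $p_x$ perturbed by $w_\tau\in\cW_B$, and put $t=\tau(g_0)$.
Then
\[
\tilde p_x(z_i\mid z_{<i})
=p_x(z_i\mid z_{<i})\cdot\frac{1+(e^t-1)\,g_i}{1+(e^t-1)\,g_{i-1}} .
\]
\end{theorem}

The denominator does not depend on $z_i$. Up to normalization, the new
next-token probability is therefore computed from the old one, $g_i$ and $g_0$
by a circuit of constant size. As in the original, one gate evaluates
$e^{\tau(\cdot)}$.

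\section{Conclusion}

A perturbation that moves confidence toward accuracy, without passing it, lowers
the loss. A perturbation of a calibrated model does not. These are the two halves
of the equivalence between semantic calibration and local loss optimality, and
they are the same inequality seen from the new model and from the old one.

\subsection{Limitations}

\textbf{Scope.}
We treat only the proved part of the mechanism of \citet{nakkiran2025}. Whether
pretraining reaches a locally-loss-optimal model remains a heuristic step, and
our proof does not address it.

\medskip\noindent\textbf{General losses.}
The simplification is largest for Thm.~\ref{thm:main}. In
Thm.~\ref{thm:general}, our upper bound is the convexity step of the original
proof. What changes there is that a second use of that step replaces the
derivative.

\appendix

\section{Additional Related Works}
\label{app:related}

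\paragraph{Calibration and Post-processing.}
The closest argument is the warm-up claim in \citet[Sec.~2]{blasiok2023}: a
binary predictor is calibrated exactly when no post-processing lowers a strictly
proper loss. They trace the idea, including modification of a single level, to
\citet{foster1998}. We take from them the conditioning on a level and the use of
propriety for the forward direction. Their converse replaces $c$ by $a(c)$. That
is not available in $\cW_B$, since the required tilt can be arbitrarily large or
infinite; our lower bound is what permits a partial step. Evaluating a loss on
labels simulated from a predictor is also the viewpoint of \citet{gopalan2023}.
Bounds with the quadratic shape of Cor.~\ref{cor:robust} appear in
\citet{blasiok2023}, \citet{hu2024} and \citet{nakkiran2025}.

\paragraph{Tilting Language Models.}
\citet[Lemma~4.3]{braverman2020} tilt a language model by a statistic and show
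that the loss-minimizing tilt matches the mean of that statistic.
\citet[Sec.~3.1]{kalai2025} rescale the probability of a set of answers and
identify the derivative of the loss with the miscalibration on that set. One
could also prove Thm.~\ref{thm:main} by taking this derivative level by level
and adding a convexity argument. The two-sided bound does both jobs at once, and
it also quantifies the gain.

\paragraph{Two-Sided Bounds.}
Bounding $\log Z$ between the mean perturbation under the old and new
distributions is the Gibbs--Bogoliubov inequality of statistical mechanics
\citep{eom}. The underlying identities for tilted LLMs appear in
\citet[Lemma~4]{uffenheimer2026}, where they control the cost of rejection
sampling. In forecasting, the fact that a partial step toward the truth improves
a proper score is called order sensitivity \citep{nau1985,fissler2019}, and
applying propriety at two forecasts is a standard way to obtain it.

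\section{Technical Remarks}

\begin{remark}[Infinite loss]\label{rem:infinite}
The original definition of local optimality compares two expected losses. For
$w\in\cW_B$, the saving $w_x[y]-\log Z_x$ lies in $[-1,1]$. Hence that definition
agrees with Def.~\ref{def:opt} whenever the model's expected loss is finite.
Otherwise the comparison reads $\infty\le\infty$ for every $w$, and it would
count as optimal a model that is always certain and always wrong. The theorem
must therefore be read either with finite loss or in terms of the difference
$\Gamma$, whose formula makes sense even when $p_x(y)=0$. Our proof covers both
readings.
\end{remark}

\begin{remark}[Step sizes]\label{rem:scaling}
Thm.~25 of \citet{nakkiran2025} is stated for an arbitrary family $\cW$, but its
proof uses the multiples $\pm\varepsilon w$. Some closure condition is
necessary. Take one prompt and two answers, with model $(0.5,0.5)$, data
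$(0.6,0.4)$ and $\cW=\{\pm(1,0)\}$. Under cross-entropy the two gains are
\[
0.6-\log\tfrac{1+e}{2}\approx-0.02,\qquad
-0.6-\log\tfrac{1+e^{-1}}{2}\approx-0.22 .
\]
The model is thus $\cW$-locally-loss-optimal, although $R(w)=\pm0.1$. The classes
$\cW_B$ and $\cW_B^{\rm(full)}$ are closed under scaling by $[-1,1]$, so they are
unaffected. Similarly, the condition $\CE\le1$ in Thm.~\ref{thm:general} makes
the step $\beta=R(w)/\lambda$ admissible, which the original quantitative proof
also requires.
\end{remark}

\section{Theory}
\label{app:theory}

\subsection{Quick Reference}

\begin{itemize}
\item App.~\ref{app:main} is the entire proof of Thm.~\ref{thm:main}.
\item Apps.~\ref{app:robust}--\ref{app:ar} derive the remaining statements.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Gibbs' inequality follows from $\log r\le r-1$: for distributions $q,q'$ with the
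same finite support,
$\E_{z\sim q}\log\frac{q'(z)}{q(z)}\le\sum_z(q'(z)-q(z))=0$.

\begin{proof}
Fix $\tau$ and a level $c$. Write $a=a(c)$, $t=\tau(c)$ and $Z=1-c+ce^t$. On every
prompt at this level, the perturbed model is
\begin{equation}\label{eq:tilt}
\tilde p_x(z)=p_x(z)\,e^{t\,\ind\{z\in S_x\}}/Z ,
\end{equation}
which gives $S_x$ mass $\tilde c=ce^t/Z$. The loss saved on $z$ is
$t\,\ind\{z\in S_x\}-\log Z$. So answers that land in $S_x$ with probability $b$
have mean saving $h(b)=tb-\log Z$. Gibbs' inequality, for answers from $p_x$ and
then from $\tilde p_x$, says that $h(c)\le0\le h(\tilde c)$. The mean saving on
the data is $h(a)$, and $h$ has slope $t$, so
\begin{equation}\label{eq:two}
t\,(a-\tilde c)\;\le\;h(a)\;\le\;t\,(a-c).
\end{equation}
The gain $\Gamma(w_\tau)$ is the average of these savings $h(a)$ over the levels.

If $a=c$ at every level, the upper bound gives $\Gamma(w_\tau)\le0$ for every
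$\tau$.

If $a\ne c$ at some level, choose $t\in[-1,1]$ with the sign of $a-c$, small
enough that $|\tilde c-c|<|a-c|$. This is possible because $\tilde c\to c$ as
$t\to0$. Set $\tau(c)=t$ and $\tau=0$ elsewhere. The saving is positive at this
level by the lower bound, and zero at all others, so $\Gamma(w_\tau)>0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:robust}}
\label{app:robust}

\begin{proof}
Since $|t|\le1$, the upper bound in \eqref{eq:two} is at most $|\delta(c)|$.
Averaging gives $\Gamma(w_\tau)\le\ECE$. Next, $\tilde c$ has derivative
$\tilde c(1-\tilde c)\in[0,\frac14]$ in $t$, so $|\tilde c-c|\le|t|/4$. Take
$\tau=\delta$ on the levels and $\tau=0$ elsewhere. The lower bound in
\eqref{eq:two} is then at least $t(a-c)-t^2/4=\frac34\delta(c)^2$. Average over
the levels and use $\ECE^2\le\E[\delta(c_x)^2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:full}}
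\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $w\in\cW$. For real $\beta$, put
\[
p_x^\beta:=f(u_x+\beta w_x),\qquad
R_\beta:=\E\big[w_x[y]-\langle p_x^\beta,w_x\rangle\big],
\]
so that $R_0=R(w)$. The loss saved by $\beta w$ on $z$ is
$\beta w_x[z]-\kappa_x$, where $\kappa_x=\psi(u_x+\beta w_x)-\psi(u_x)$. By
propriety, its mean is at most zero under $p_x$ and at least zero under
$p_x^\beta$. That is,
$\beta\langle p_x,w_x\rangle\le\kappa_x\le\beta\langle p_x^\beta,w_x\rangle$. In
particular $\kappa_x$ is integrable, and
\begin{equation}\label{eq:two-general}
\beta R_\beta\;\le\;\Gamma(\beta w)\;\le\;\beta R_0 .
\end{equation}

\emph{Part 1.} If $R_0=0$, then $\Gamma(\beta w)\le0$ for all $\beta$. Suppose
$R_0\ne0$. By continuity of $f$ and dominated convergence, $R_\beta\to R_0$ as
$\beta\to0$. A small $\beta$ with the sign of $R_0$ then has
$\Gamma(\beta w)\ge\beta R_\beta>0$.

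\emph{Part 2.} The upper bound is immediate from \eqref{eq:two-general}. For the
lower bound, the hypotheses give $|R_s-R_0|\le\lambda|s|$ for all $s$. Move from
$u_x$ to $u_x+\beta w_x$ in $n$ equal steps, holding the vectors $w_x$ fixed. By
the lower bound in \eqref{eq:two-general}, applied to the $j$th step, that step
gains at least
\[
\frac\beta n\,R_{j\beta/n}\;\ge\;\frac{\beta R_0}{n}-\frac{\lambda\beta^2j}{n^2}.
\]
Summing over $j$ and letting $n\to\infty$ gives
$\Gamma(\beta w)\ge\beta R_0-\lambda\beta^2/2$. Since $|R_0|\le\CE\le1$, we may
take $\beta=R_0/\lambda$. This gives $\lambda\cdot\Gap\ge R(w)^2/2$ for every
$w\in\cW$.
\end{proof}

For cross-entropy, the same proof works with $p_x^\beta=p_x\star\beta w_x$ and
$\kappa_x=\log\langle p_x,e^{\beta w_x}\rangle$, so the model may also have zero
probabilities.

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Both classes are bounded and closed under scaling by $[-1,1]$, so it suffices to
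determine when $R$ vanishes on them. Let
$d(\pi):=\E[e_{B_x(y)}\mid\pi_x=\pi]-\pi\in[-1,1]^K$. Conditioning on $c_x$ and
on $\pi_x$, respectively, gives
\[
R(w)=\E[\tau(c_x)\,\delta(c_x)]\ \text{ on }\cW_B,
\qquad
R(w)=\E\langle\tau(\pi_x),d(\pi_x)\rangle\ \text{ on }\cW_B^{\rm(full)}.
\]
These vanish for all $\tau$ if $\delta$, respectively $d$, is almost surely zero.
For the converses, take $\tau=\delta$ and $\tau=d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar}}
\label{app:ar}

\begin{proof}
Formula \eqref{eq:tilt} holds for every prompt, with $c=c_x$. Summing it over the
completions of $z_{\le i}$ gives
\[
\tilde p_x(z_{\le i})=p_x(z_{\le i})\,\big(1-g_i+e^tg_i\big)/Z .
\]
Divide by the same formula for $i-1$.
\end{proof}

\end{document}
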